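# Limits of Start State Expansion in ABC-LMPC: Frozen Domains and a Sharp Best-Case Iteration Count for Linear Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjustable Boundary Condition LMPC (ABC-LMPC) enlarges the domain of a learning model predictive controller by starting each iteration from a new state and storing everything the closed loop can reach. The domain is known not to shrink. We show that arbitrarily small noise can stop it from growing: for every planning horizon there is a controllable linear system whose domain never changes, whatever the cost and the start states. For linear systems with a symmetric convex disturbance set, we then count the iterations needed to bring a target into the domain. Up to constants, the answer is an explicit product of volume ratios. The lower bound holds for every cost and start state rule when the target is remote from the initial safe set. For controllable systems with small noise and a strictly feasible minimum time trajectory, suitable start states and tie-breaking attain it, up to a factor independent of the disturbance set. With one input, $n$ states, actuator noise $\sigma$, background noise $\eta\le\sigma$ and horizon $2\le H\le n$, the count is $\Theta((\sigma/\eta)^{n-H+1})$.

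## 1 Introduction

Learning model predictive control (LMPC) builds the terminal set and terminal cost of a predictive controller from its own earlier executions [2]. For linear systems with bounded disturbances, the terminal set is a convex hull of robust reachable sets [3, 4]. Thananjeyan et al. [1] treat stochastic nonlinear systems by replacing the hull with a plain union. Their algorithm, ABC-LMPC, also moves the start state between iterations to carry the controller domain toward a target. They prove recursive feasibility, convergence in probability, non-increasing expected cost from a fixed start state, and a non-shrinking domain.

These guarantees leave open (1) whether well chosen start states make the domain grow and (2) how many iterations this takes. Without noise, one can simply walk backward along a feasible trajectory, $H$ steps at a time. With noise, a start state is admissible only if an entire $H$-step reachable set fits inside the union. We show that in the directions that the inputs cannot affect quickly, an iteration contributes only what it reaches in its first $H-1$ steps. Expansion therefore requires covering $H$-step sets by $(H-1)$-step sets, which can be expensive or impossible.

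This paper gives (1) an obstruction for nonlinear systems, which shows that the guarantees of [1] cannot be strengthened to strict domain growth or to any approximation of the optimal cost, (2) a lower bound on the number of iterations for linear systems, (3) a curriculum that matches this bound for small noise, uniformly over the shape of the disturbance set, and (4) in the same setting, the exact horizon at which expansion becomes possible.

## 2 Related Work

**Learning MPC:** Domain enlargement for convex safe sets appears in [3, 4, 5]. Rosolia et al. [5] give conditions for optimality in deterministic linear problems, and an example in which a short horizon stalls cost improvement from a fixed start state. Our obstruction is caused by noise and survives every choice of start states. The later nonlinear methods [6, 7] return to convex terminal sets. We know of no earlier lower bound on start state expansion with the union safe set of [1].

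**Curricula and Reachability:** Growing start states backward from the goal is the idea behind reverse curricula [8, 9]. Liu et al. [10] bound the number of samples needed to estimate a reachable set. Our bounds apply even when every reachable set is known exactly.

**Geometric and Quantized Control:** Counting arguments for controlled trajectories are familiar from feedback entropy [11]. Our curriculum borrows from the theory of dynamic covers [12], which seeks small controlled invariant subspaces containing given directions. We replace subspaces by convex sets and lattices, and carry rounding errors forward as in noise-shaping quantization.

## 3 Problem Statement

We study the setting of [1]:
$$x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m,\quad w_t\in\mathcal W,$$
with known dynamics and i.i.d. disturbances in a bounded set $\mathcal W$. A set is *robust control invariant* if each of its states has an input in $\mathcal U$ that keeps the successor in the set for all $w\in\mathcal W$. We write $\mathbb B$ for the Euclidean unit ball.

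**Assumption 1. Initial Safe Set:** The goal $\mathcal G$ and the initial safe set $\mathcal S^0$ are robust control invariant, and $\mathcal G\subseteq\mathcal S^0\subseteq\mathcal X$. Without demonstrations, $\mathcal S^0=\mathcal G$.

Let $\mathcal F^j$ be the controller domain at iteration $j$, defined below. For a target $x^*$ we seek
$$N(x^*)=\inf\{j\ge1: x^*\in\mathcal F^j\}.$$

## 4 Preliminaries

### 4.1 Safe Set and Controller Domain

**Definition 1. Plan:** A plan from $x$ to a set $\mathcal S$ is a sequence of $H$ state feedback maps with values in $\mathcal U$ that, for all disturbances, keeps the trajectory from $x$ in $\mathcal X$ and ends in $\mathcal S$.

**Definition 2. Run:** At iteration $j\ge1$ of a run, $\mathcal F^j$ is the set of states with a plan to $\mathcal S^{j-1}$. A start state $x_0^j\in\mathcal F^j$ is chosen, together with a policy $\pi^j$ that applies the first input of some such plan at every state it reaches. Then $\mathcal S^j$ is the union of $\mathcal S^{j-1}$ and all states reachable from $x_0^j$ under $\pi^j$.

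ABC-LMPC selects a plan that minimizes the expected sum of $H$ stage costs and a terminal value. The terminal value is the least cost-to-go among the earlier policies that stored the terminal state, and is zero on $\mathcal G$. Every execution is thus a run, whatever the cost. The experiments of [1] use the *minimum time cost* $\mathbf 1\{x\notin\mathcal G\}$.

Each $\mathcal S^j$ is robust control invariant. Hence dropping the first step of a plan and appending a step inside $\mathcal S^{j-1}$ gives a plan from every successor. In particular, any state of $\mathcal F^j$ can start iteration $j$ of a run.

### 4.2 Shadows

**Definition 3. Shadow:** A map $h$ from $\mathbb R^n$ to a metric space is a shadow if, for every $x_0$, every $t\le H-1$ and every disturbance sequence, $h(x_t)$ does not depend on the inputs. Let $Y_t(x_0)$ be the set of its values as the disturbances vary. The shadow is *strict* if every $Y_t(x_0)$ is a single point. In that case $h^+(x_0)$ denotes the point of $Y_{H-1}(x_0)$.

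### 4.3 Linear Systems

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{4.1}$$
where $\mathcal W\ne\{0\}$ is compact, convex and symmetric about the origin. It need not be full dimensional. Put
$$\mathcal C_k=\sum_{i<k}A^i\operatorname{Im}B,\qquad L_k=\mathcal C_k+\sum_{i<k}A^i\mathcal W,\qquad \mathcal W_k=\{w\in\mathcal W:A^kw\in L_k\}.$$
A disturbance lies in $\mathcal W_k$ if its effect $k$ steps later can be reproduced by the inputs and disturbances that follow it.

**Definition 4. Expansion Number:** With volume measured in $\operatorname{span}\mathcal W$, let
$$\mu_k=\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal W_k}\in[1,\infty],\qquad M_H=\prod_{k=H-1}^{n-1}\mu_k .$$
An empty product equals $1$. Rescaling $\mathcal W$ does not change $M_H$.

**Definition 5. Remote Target:** The target $x^*$ is remote if no trajectory from $x^*$, with inputs in $\mathcal U$ and disturbances in $\mathcal W$, has $x_n\in\mathcal S^0+\mathcal C_{H-1}$.

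For bounded $\mathcal U$ and $\mathcal S^0$, this holds whenever $A^nx^*$ is far enough from $\mathcal C_{H-1}$.

**Definition 6. Regular Target:** Let $D<\infty$ be the least number of steps in which the noise-free system can reach $\mathcal G$ from $x^*$ within the constraints. The target is regular if some such $D$-step trajectory has its states in $\operatorname{int}\mathcal X$, its inputs in $\operatorname{int}\mathcal U$ and its endpoint in $\operatorname{int}\mathcal G$.

If $\mathcal X,\mathcal U,\mathcal G$ are convex neighborhoods of the origin, almost every state that can reach $\mathcal G$ is regular. Indeed, the states that can do so in $D$ steps form a convex set. For $x^*$ in its interior, take a trajectory from $\lambda x^*$ with $\lambda>1$ and scale it by $1/\lambda$.

## 5 Curriculum Design

We outline the curriculum behind the upper bound, which Appendix A.2 specifies in full.

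**Encoding Disturbances:** The controller tracks a minimum time trajectory and rounds each past disturbance again at every step. At age $k$ the rounding error lies in a small multiple of $\mathcal W_k$, so it can be absorbed into later inputs and disturbances. Only $O(\mu_k)$ rounded values remain. The disturbances of age at least $H-1$ therefore affect the state in only $O(M_H)$ ways.

**Start State Selection:** The curriculum works backward from the goal. At each time along the trajectory, it spends a bounded number of iterations on each of these $O(M_H)$ possibilities. Each iteration starts $H-1$ steps earlier, and its own noise fills in the effect of the younger disturbances.

## 6 Properties of Start State Expansion

We first treat nonlinear systems and then (4.1). Proofs are in Appendix A.

**Lemma 1. Shadow Growth:** For every shadow $h$ and every run:

(a) each closed-loop trajectory of iteration $j$ satisfies $h(x^j_t)\in h(\mathcal S^{j-1})$ for all $t\ge H$;

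(b) $h(\mathcal S^j)=h(\mathcal S^0)\cup\bigcup_{i=1}^{j}\bigcup_{t<H}Y_t(x_0^i)$.

Because of replanning, the closed loop may stay outside $\mathcal S^{j-1}$ for much longer than $H$ steps. Lemma 1 shows that this adds nothing to the shadow.

**Theorem 1. Confinement:** Let $h$ be a strict shadow such that $\{h^+(f(x,u,w)):w\in\mathcal W\}$ has no isolated points, for all $x$ and all $u\in\mathcal U$. Then in every run, $h(x_t^j)$ lies in the closure of $h(\mathcal S^0)$ for all $j\ge1$ and $t\ge H$.

**Corollary 1. Frozen Domain:** Consider a system of order $\nu\ge H$,
$$x_t=(z_{t-\nu+1},\dots,z_t),\qquad z_{t+1}=g(x_t,u_t)+w_t,\tag{6.1}$$
where $g$ is arbitrary and $\mathcal W$ has no isolated points. Suppose $\mathcal S^0\subseteq Z^\nu$ for a closed set $Z$. Then $z^j_t\in Z$ for all $j,t\ge1$ in every run. If also $H=\nu$ and $\mathcal S^0=Z^\nu$, then $\mathcal F^j=\mathcal F^1$ for all $j$.

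The next two theorems are our main result.

**Theorem 2. Lower Bound:** For system (4.1) with $H\le n$ and a remote target, every run satisfies
$$N(x^*)\ge 1+4^{-n^2}M_H/H .$$

**Theorem 3. Matching Curriculum:** For system (4.1), suppose $\operatorname{rank}[A\ B]=n$, as holds for every controllable pair. Let $\mathcal X$ be closed, let $\mathcal U$ and $\mathcal S^0=\mathcal G$ be compact, and let $x^*$ be regular. There are constants $\delta_0,C>0$, independent of $\mathcal W$ and $H$, with the following property. Whenever $\mathcal W\subseteq\delta_0\mathbb B$ and Assumption 1 holds, ABC-LMPC with the minimum time cost achieves
$$N(x^*)\le C\,M_H$$
for some choice, at each iteration, of the start state and of the minimizing plans.

For remote regular targets and small noise, the best achievable count is therefore of order $M_H$, for every shape of $\mathcal W$. Since $M_H$ is scale invariant, shrinking the noise does not help.

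**Corollary 2. Horizon Threshold and Exponent:**

(a) $M_H<\infty$ if and only if $H\ge H^*$, where
$$H^*=1+\min\{k\ge 0:A^k\mathcal W\subseteq\operatorname{span}L_k\}\le n+1 .$$

(b) Let $\mathcal W=\sigma E\mathbb B+\eta\mathbb B$ for a fixed matrix $E$, with $0<\eta\le\sigma$ and $H\ge2$. Put $\mathcal V_k=\sum_{i<k}A^i\operatorname{Im}[B\ E]$ and $d_k=\dim(\mathcal V_k+A^k\operatorname{Im}E)-\dim\mathcal V_k$. Then, with constants depending only on $A,B,E$,
$$M_H=\Theta\big((\sigma/\eta)^r\big),\qquad r=\sum_{k=H-1}^{n-1}d_k .$$

For a controllable single input system with $E=B$, we have $d_k=1$ for $k<n$, so $r=\max(n-H+1,0)$. Each extra step of horizon removes exactly one power of $\sigma/\eta$. With actuator noise alone, $H^*=n+1$.

This cost comes from giving up the convex hull. In the setting of Theorem 3, suppose the constraints and goal are convex and the terminal set is the hull of $\mathcal S^{j-1}$, which is robust control invariant [3, Proposition 1]. Let $\bar u_t$ be the inputs in Definition 6. For small noise there are small simplices $\Delta_t\subseteq\mathcal X$ with $x^*\in\Delta_0$, $A\Delta_t+B\bar u_t+\mathcal W\subseteq\Delta_{t+1}$ and $\Delta_D\subseteq\mathcal G$. Starting from their vertices in backward order gives $N(x^*)\le(n+1)D+1$ for every $H$.

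## 7 Practical Implementation

We check whether three further features of [1] remove the obstruction.

### 7.1 Exploration Data and Goal Set Transfer

The appendix of [1] proposes storing exploration trajectories, which start in the safe set, robustly return after $H'$ steps, and then follow $\pi^j$. Suppose $H'\le H$, as in all experiments of [1]. For $H-1$ steps after any safe state, the shadow equals that of a trajectory kept inside the safe set. Later steps under $\pi^j$ are covered by the proof of Lemma 1(a). These data therefore add nothing to the shadow.

Goal set transfer only reuses stored states and adds the new goal. The shadow bound of Lemma 1(b) thus persists, as an inclusion, once $\mathcal S^0$ is enlarged by all goals used.

### 7.2 Inflated Safe Set

The implementation in [1] accepts terminal states within distance $\alpha$ of the stored data. Below the horizon threshold, this permits only slow progress.

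**Proposition 1. Kernel Width:** Consider (4.1) with $H<H^*$. Let $P$ be the orthogonal projection with kernel $\operatorname{span}L_{H-1}$, and let $\ell=\max_{w\in\mathcal W}|PA^{H-1}w|>0$. Relax the terminal constraint to $\operatorname{dist}(x_H,\mathcal S^{j-1})\le\alpha$ for all disturbances. Let each iteration store any of its closed-loop states, with trajectories stopped if no plan exists. If $2Hj\alpha<\ell$, then
$$\operatorname{dist}(Px^i_t,P\mathcal S^0)\le(2H+1)j\alpha\qquad\text{for all } i\le j,\ t\ge H .$$

## 8 Examples

The claims below hold for every run. Details are in Appendix A.4.

**Shared Actuator:** Let $n$ integrators take turns using one actuator:
$$z_{t+1}=z_{t-n+1}+u_t+w_t,\qquad |u_t|\le1,\quad |w_t|\le\sigma,\quad 0<\sigma<1,$$
with $\mathcal X=\mathbb R^n$ and $\mathcal S^0=\mathcal G=[-1,1]^n$. The system is controllable, and every state can be robustly steered to $\mathcal G$. Yet for $H=n$, Corollary 1 gives $\mathcal F^j=[\sigma-2,\,2-\sigma]^n$ for all $j$. So the inclusion $\mathcal F^j\subseteq\mathcal F^{j+1}$ of [1, Lemma 3] cannot be improved.

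**Box Noise:** Give the same system noise in all coordinates, $\mathcal W=[-\sigma,\sigma]^n$ with $0<n\sigma\le1/2$. Take any robust control invariant $\mathcal S^0=\mathcal G\subseteq[-1,1]^n$ and $x^*=(3,\dots,3)$. For $2\le H\le n$,
$$H\,(N(x^*)-1)\ \ge\ \prod_{i=H}^n\Big\lceil\frac{i}{H-1}\Big\rceil\ \ge\ 2^{\,n-H+1}.$$
Here $M_H=1$, so the factor hidden in our estimates can be exponential in $n$.

**Detour:** For every $H$, every integer $L\ge1$ and arbitrarily small noise, there is a controllable linear system with convex constraints and a demonstration from a state $x_0$ with the following property. Every iteration that starts at $x_0$ has minimum time cost at least $L/8$ times the optimum, whichever other start states are used. So [1, Theorem 1] cannot be strengthened to any approximation ratio.

**Coasting:** One smooth planar system defeats every horizon. Let
$$z_{t+1}=z_t-1,\qquad y_{t+1}=y_t+b(z_t)(u_t+w_t),\qquad |u_t|\le1,\quad |w_t|\le\sigma,\quad 0<\sigma\le1,$$
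where $b:\mathbb R\to[0,1]$ is smooth and positive exactly on $\bigcup_{k\ge1}(k^2,k^2+2)$. Take $\mathcal X=\{|y|\le1\}$ and $\mathcal S^0=\mathcal G=\mathcal X\cap\{z\le0\}$. The policy $u=-y$ robustly steers all of $\mathcal X$ to $\mathcal G$. However, $\mathcal F^j\subseteq\{z\le(H+1)^2\}$ for all $H$ and $j$.

## 9 Discussion and Future Work

Under noise, start state expansion with a union of reachable sets is a covering problem. For linear systems with small noise and remote regular targets, its best-case cost is of order $M_H$, and a horizon of $n+1$ removes all dependence on the shape of the noise. For nonlinear systems, no horizon suffices in general. These results are consistent with the experiments of [1], whose horizons exceed the state dimension and whose safe sets are inflated.

The upper bound uses favorable tie-breaking, and its constant depends on the system and the target. It remains open whether order $M_H$ can be achieved under arbitrary tie-breaking, and how the best count grows with the length of the task.

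## References

1. B. Thananjeyan, A. Balakrishna, U. Rosolia, J. E. Gonzalez, A. Ames, K. Goldberg. ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions. arXiv:2003.01410.
2. U. Rosolia, F. Borrelli. Learning model predictive control for iterative tasks. A data-driven control framework. arXiv:1609.01387.
3. U. Rosolia, F. Borrelli. Sample-based learning model predictive control for linear uncertain systems. arXiv:1904.06432.
4. U. Rosolia, X. Zhang, F. Borrelli. Robust learning model predictive control for linear systems performing iterative tasks. arXiv:1911.09234.
5. U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, C. N. Jones. On the optimality and convergence properties of the iterative learning model predictive controller. arXiv:2010.15153.
6. S. H. Nair, F. Borrelli. Robust output-lifted learning model predictive control. arXiv:2303.12127.
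7. Z. Zang, A. Amine, N.-M. T. Kokolakis, T. X. Nghiem, U. Rosolia, R. Mangharam. SIT-LMPC: Safe information-theoretic learning model predictive control for iterative tasks. arXiv:2602.16187.
8. C. Florensa et al. Reverse curriculum generation for reinforcement learning. arXiv:1707.05300.
9. B. Ivanovic et al. BaRC: Backward reachability curriculum for robotic reinforcement learning. arXiv:1806.06161.
10. J. Liu, I. Tabbara, H. Sibai, E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.
11. G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran. Topological feedback entropy and nonlinear stabilization. IEEE Trans. Automatic Control 49, 2004.
12. E. Emre, L. M. Silverman, K. Glover. Generalized dynamic covers for linear systems with applications to deterministic identification and realization problems. IEEE Trans. Automatic Control 22, 1977.

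## A Appendix

### A.1 Proofs of the Lower Bounds

*Proof of Lemma 1.* Fix a closed-loop trajectory of iteration $j$ and a time $t\ge H$. The input at time $t-H$ begins a plan to $\mathcal S^{j-1}$. Run that plan with the realized disturbances $w_{t-H},\dots,w_{t-1}$, and call its endpoint $x'\in\mathcal S^{j-1}$. Both trajectories pass through $x^j_{t-H+1}$ and then see the same $H-1$ disturbances. Hence $h(x_t^j)=h(x')$, which proves (a). The states reached at time $t<H$ contribute exactly $Y_t(x_0^j)$, so (b) follows by induction. ∎

*Proof of Theorem 1.* Fix the trajectory up to time $t-H$ and vary $w_{t-H}$. The resulting values of $h(x_t^j)$ form a set without isolated points. By Lemma 1, this set lies in the union of $h(\mathcal S^0)$ and a finite set. Each of its points is therefore a limit of points of $h(\mathcal S^0)$. ∎

*Proof of Corollary 1.* Let $h(x_t)=z_{t-H+1}$, which is a component of $x_t$ because $H\le\nu$. For $t\le H-1$ it is a component of $x_0$, so $h$ is a strict shadow. Moreover $h^+(f(x,u,w))=g(x,u)+w$. Theorem 1 gives $z_t^j\in Z$ for $t\ge1$.

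Now let $H=\nu$, $\mathcal S^0=Z^\nu$ and $x\in\mathcal F^j$. Start iteration $j$ at $x$. Its trajectories satisfy the constraints and have $x_H=(z_1,\dots,z_\nu)\in\mathcal S^0$. Its policy is thus a plan to $\mathcal S^0$, so $x\in\mathcal F^1$. ∎

*Proof of Theorem 2.* The orthogonal projection $h$ with kernel $\mathcal C_{H-1}$ is a shadow. If $h(x)$ and $h(x')$ lie in the same set $Y_t(x_0)$, then $x-x'\in2L_{H-1}$.

For $H-1\le k\le n-1$, choose points of $\mathcal W$ one at a time so that no two differ by an element of $4\mathcal W_k$. By volume, this can continue while there are fewer than $4^{-n}\mu_k$ points. We obtain a finite set $\Omega_k$ with $|\Omega_k|\ge4^{-n}\mu_k$, or an arbitrarily large one if $\mu_k=\infty$.

Suppose $x^*\in\mathcal F^j$, and start iteration $j$ at $x^*$. For each $v\in\prod_k\Omega_k$, apply the disturbances $w_{n-1-k}=v_k$, with all others zero, and call the state at time $n$ $x(v)$. By Lemma 1 and remoteness, $h(x(v))$ lies in one of the $H(j-1)$ sets $Y_t(x_0^i)$ with $i<j$ and $t<H$.

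Take $v\ne v'$, and let $k$ be the largest index at which they differ. The two trajectories have the same states and inputs through time $n-1-k$, so
$$x(v)-x(v')\in A^k(v_k-v_k')+2L_k .$$
If their shadows lay in the same set, the left side would lie in $2L_{H-1}\subseteq2L_k$. Then $A^k(v_k-v_k')\in4L_k$. Since also $v_k-v_k'\in2\mathcal W$, we would get $v_k-v_k'\in4\mathcal W_k$, contrary to the choice of $\Omega_k$. Hence $H(j-1)\ge\prod_k|\Omega_k|$, and the product has at most $n$ factors. ∎

### A.2 Proof of Theorem 3

Let $(\bar x_t,\bar u_t)$ be the trajectory in Definition 6. Put $\delta=\max_{w\in\mathcal W}|w|$ and $\mathcal E=\operatorname{span}\mathcal W$. Below, $C$ denotes constants depending only on $A$, $B$ and $D$.

**Neighborhoods:** By minimality of $D$, the states $\bar x_t$ are distinct. Choose $\rho>0$ so that the balls $O_t=\bar x_t+\rho\mathbb B$ are disjoint subsets of $\mathcal X$, with $O_D\subseteq\mathcal G$ and $\bar u_t+\rho\mathbb B\subseteq\mathcal U$. For small enough $\rho$ and $\delta_0$,

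$$\text{no trajectory within the constraints goes from } O_t \text{ to } \mathcal G \text{ in fewer than } D-t \text{ steps.}\tag{A.1}$$

Otherwise let $\rho,\delta_0\to0$. Since $\mathcal U$ is compact and $\mathcal X,\mathcal G$ are closed, a subsequence converges to a noise-free trajectory contradicting the minimality of $D$. In particular, $O_t\cap\mathcal G=\emptyset$ for $t<D$.

If $D\le H$, the inputs $\bar u_t$ followed by a policy keeping $\mathcal G$ invariant form a plan for small $\delta_0$, so $N(x^*)=1$. We may therefore assume $D>H$ and $M_H<\infty$. Since $\mu_0=\infty$, this forces $H\ge2$.

For $n\le l\le D$, the Cayley–Hamilton theorem gives $A^l\mathcal W\subseteq CL_l$, so $\mu_l\le C$. Therefore
$$\prod_{l=H-1}^{D}\mu_l\le CM_H.\tag{A.2}$$

**Rounding:** Put $\varepsilon=D^{-2}$ and $\Lambda=3D$, and fix an integer $R>(2\Lambda+4)n/\varepsilon$. Let $1\le l\le D$ and $r_l=\dim\operatorname{span}\mathcal W_l$. Auerbach's lemma says that every symmetric convex body lies, in some basis, between the unit cross-polytope and the unit cube. After rescaling, it gives a basis of $\operatorname{span}\mathcal W_l$ in which
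$$[-\tfrac12,\tfrac12]^{r_l}\subseteq\varepsilon\mathcal W_l\subseteq n[-\tfrac12,\tfrac12]^{r_l} .$$
Extend it to a basis of $\mathcal E$. Let $q_l:\mathcal E\to\mathcal E$ round the first $r_l$ coordinates to nearest integers and keep the others. Then $q_l(v)-v\in\varepsilon\mathcal W_l$. The *color* of $q_l(v)$ is the list of these integers modulo $R$. By the choice of $R$,

$$\text{two points of } q_l(\mathcal E) \text{ with equal colors and difference in } (2\Lambda+4)\mathcal W_l \text{ coincide.}\tag{A.3}$$

Let $Q_0$ be the identity and $Q_l=q_l\circ Q_{l-1}$, so that $Q_l(v)-v\in\mathcal W$. If $\mu_l<\infty$, then $r_l=\dim\mathcal E$. The unit cubes centered at the points of $Q_l(\Lambda\mathcal W)$ then have disjoint interiors and lie in $(\Lambda+2)\mathcal W$. Each has volume at least $(\varepsilon/n)^n\operatorname{vol}\mathcal W_l$. Hence
$$|Q_l(\Lambda\mathcal W)|\le C\mu_l.\tag{A.4}$$

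**Encoding:** If $w\in\mathcal W_l$, then $A^lw$ is the sum of an element of $\sum_{i<l}A^i\mathcal W$ and an element of $\mathcal C_l$ of norm at most $C\delta$. So there is $\gamma=\gamma(A,B,D)$ such that, for $l\le D$,
$$A^l\mathcal W_l\subseteq\tilde L_l:=\sum_{i<l}A^i(\mathcal W+\gamma\delta B\mathbb B)\subseteq L_l .$$

We define maps $\Phi_l:\mathcal E\to\mathbb R^n$ by downward induction from $\Phi_D(v)=A^Dv$, maintaining
$$\Phi_l(v)-A^lv\in(D-l)\varepsilon\tilde L_l.\tag{A.5}$$
Given $\Phi_{l+1}$, the vector $\Phi_{l+1}(q_{l+1}v)-A^{l+1}v$ lies in $(D-l)\varepsilon\tilde L_{l+1}$. Since $\tilde L_{l+1}=A\tilde L_l+\mathcal W+\gamma\delta B\mathbb B$, it can be written as $A\zeta+B\alpha_l(v)-\beta_l(v)$ with
$$\zeta\in(D-l)\varepsilon\tilde L_l,\qquad|\alpha_l(v)|\le\gamma\delta/D,\qquad\beta_l(v)\in\mathcal W/D .$$
Set $\Phi_l(v)=A^lv+\zeta$. Then (A.5) holds, $\Phi_0$ is the identity, and
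$$A\Phi_l(v)+B\alpha_l(v)=\Phi_{l+1}(q_{l+1}v)+\beta_l(v).$$

A *history* is a sequence $\omega=(\omega_0,\dots,\omega_{t-1})\in\mathcal E^t$ with $t\le D$. Its *labels* are $v_l=Q_l(\omega_{t-1-l})$ for $0\le l<t$. Define
$$e_t(\omega)=\sum_{l<t}\Phi_l(v_l),\qquad a_t(\omega)=\sum_{l<t}\alpha_l(v_l),\qquad b_t(\omega)=\sum_{l<t}\beta_l(v_l).$$
These depend only on the labels. We have $b_t\in\mathcal W$ and $|a_t|\le\gamma\delta$, and $|e_t|\le C\delta$ on $(\Lambda\mathcal W)^t$. Summing the last identity over $l$ gives, for $t<D$,
$$e_{t+1}(\omega,\omega_t)=Ae_t(\omega)+Ba_t(\omega)+\omega_t-b_t(\omega).\tag{A.6}$$

**Decoding:** Suppose $\omega,\omega'\in(\Lambda\mathcal W)^t$ satisfy $e_t(\omega)=e_t(\omega')$, and their labels $v_l,v_l'$ have equal colors for all $1\le l<t$. We claim that all their labels agree.

If not, let $l$ be the largest index with $v_l\ne v_l'$. Then $\sum_{i\le l}(\Phi_i(v_i)-\Phi_i(v_i'))=0$, which rules out $l=0$. All labels lie in $(\Lambda+1)\mathcal W$, so (A.5) gives
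$$A^l(v_l-v_l')\in(2\Lambda+2)\sum_{i<l}A^i\mathcal W+2(l+1)D\varepsilon L_l\subseteq(2\Lambda+4)L_l .$$
Thus $v_l-v_l'\in(2\Lambda+4)\mathcal W_l$, contradicting (A.3).

**Sets to Be Covered:** For $0\le s\le D$ let
$$T_s=\bar x_s+e_s\big((3s\mathcal W)^s\big),$$
so that $T_0=\{x^*\}$. All sets and inputs indexed by a time $t$ in what follows are within $C\delta$ of $\bar x_t$ and $\bar u_t$. For small $\delta_0$ they therefore lie in $O_t$ and $\mathcal U$. In particular, $T_D\subseteq\mathcal G$.

Define a policy $\kappa$ as follows. At $x\in T_s$ with $s<D$, choose $\omega\in(3s\mathcal W)^s$ with $x=\bar x_s+e_s(\omega)$, and apply $\bar u_s+a_s(\omega)$. By (A.6), the successor is $\bar x_{s+1}+e_{s+1}(\omega,w+b_s(\omega))\in T_{s+1}$. On $\mathcal G$, let $\kappa$ keep the state in $\mathcal G$. It now suffices to bring $T_H$ into the safe set, since $\kappa$ is then a plan from $x^*$.

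We proceed in stages $s=D-1,\dots,H$. At the start of stage $s$, the sets $T_{s+1},\dots,T_D$ are in the safe set. The stage adds $T_s$.

**Types:** Put $\tau=s-H+1$. The first $\tau$ entries of $\omega\in(3s\mathcal W)^s$ affect $e_s(\omega)$ only through the labels $v_{H-1},\dots,v_{s-1}$. By (A.2) and (A.4), this list takes at most $CM_H$ values. Fix one prefix in $(3s\mathcal W)^\tau$ for each value, and call $\omega\in(3s\mathcal W)^s$ *reduced* if it begins with one of these prefixes. Every point of $T_s$ equals $\bar x_s+e_s(\omega)$ for some reduced $\omega$.

By a volume argument, there is a set $\Theta\subseteq(3s+1)\mathcal W$ with $|\Theta|\le C$ and $\Theta+\mathcal W\supseteq(3s+1)\mathcal W$. Assign to each reduced history a *type*, consisting of:

- its prefix;
- the colors of $Q_l(\omega_i)$ for all $i<s$ and $1\le l\le D$;
- offsets $\theta_t\in\Theta$, for $\tau\le t<s$, such that $\omega_t-b_t(\omega_{<t})-\theta_t\in\mathcal W$.

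There are at most $CM_H$ types. Stage $s$ spends one iteration on each.

**One Iteration:** Fix a type. Set $y_s=0$, and use a fixed right inverse of $[A\ B]$ to solve
$$Ay_t+Bu'_t=y_{t+1}+\theta_t,\qquad t=s-1,\dots,\tau .$$
All $y_t$ and $u'_t$ have norm at most $C\delta$. Also set $u'_s=0$ and $\theta_s=y_{s+1}=0$. For $\tau\le t\le s+1$ let
$$T'_t=\bar x_t+y_t+e_t\big(((3s+3)\mathcal W)^t\big),$$
so that $T'_{s+1}=T_{s+1}$. The start state is $\bar x_\tau+y_\tau+e_\tau(\text{prefix})$.

At $x\in T'_t$ with $t\le s$, the policy chooses $\omega\in((3s+3)\mathcal W)^t$ with $x=\bar x_t+y_t+e_t(\omega)$. It takes one whose entries have the colors of the type whenever one exists. It then applies $\bar u_t+u'_t+a_t(\omega)$. By (A.6), the successor is
$$\bar x_{t+1}+y_{t+1}+e_{t+1}\big(\omega,\ w+\theta_t+b_t(\omega)\big)\in T'_{t+1}.\tag{A.7}$$
On $T_{s+1},\dots,T_{D-1}$ and $\mathcal G$, the policy is $\kappa$. This defines a state feedback, because $O_0,\dots,O_{D-1}$ and $\mathcal G$ are disjoint.

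Since $\tau+H=s+1$, applying the policy for $H$ steps from any state it reaches leads into $T_{s+1}\cup\dots\cup T_{D-1}\cup\mathcal G$, which is already safe. Hence the start state is in the domain, and every input begins a plan.

Now let $\omega$ be any reduced history of this type, and apply the disturbances $\omega_t-b_t(\omega_{<t})-\theta_t\in\mathcal W$ for $t=\tau,\dots,s-1$. Suppose the state is $\bar x_t+y_t+e_t(\omega_{<t})$, as it is for $t=\tau$. The policy then chooses a history with the same value of $e_t$ and the same colors as $\omega_{<t}$. By decoding, it has the same labels, and so gives the same input. By (A.7), the next state is $\bar x_{t+1}+y_{t+1}+e_{t+1}(\omega_{\le t})$. The iteration therefore reaches $\bar x_s+e_s(\omega)$.

Taking all types, stage $s$ stores all of $T_s$. Summing over the stages gives $N(x^*)\le CM_H$.

**Optimality of the Plans:** Every stored state outside $\mathcal G$ lies in some $O_t$. Each policy that stored it reaches $\mathcal G$ from it in exactly $D-t$ steps and stays there, so its terminal value is $D-t$. Consequently, our plan from a state in $O_t$ has realized objective $D-t$ for every disturbance sequence.

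The realized objective of any other plan counts the steps outside $\mathcal G$ of that plan followed by a stored policy. By (A.1), this count is at least $D-t$. In $\mathcal G$ our plan costs zero. All our plans are thus minimizers, and the run is an execution of ABC-LMPC. ∎

### A.3 Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* (a) The symmetric convex set $L_k$ contains a neighborhood of the origin in its span. So $\mu_k<\infty$ exactly when $A^k\mathcal W\subseteq\operatorname{span}L_k$. This condition passes from $k$ to $k+1$ because $AL_k\subseteq L_{k+1}$. It holds at $k=n$ by Cayley–Hamilton.

(b) Let $p=\operatorname{rank}E$ and $\mathcal K_k=\{w\in\operatorname{Im}E:A^kw\in\mathcal V_k\}$, which has dimension $p-d_k$. For $1\le k<n$ and a constant $C=C(A,B,E)$,
$$C^{-1}\big(\sigma(\mathcal V_k\cap\mathbb B)+\eta\mathbb B\big)\subseteq L_k\subseteq\mathcal V_k+C\eta\mathbb B .$$
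By the first inclusion, $\mathcal W_k$ contains a constant multiple of $\sigma(\mathcal K_k\cap\mathbb B)+\eta\mathbb B$. Conversely, each $w\in\mathcal W_k$ has norm $O(\sigma)$ and is within $\eta$ of some $w'\in\operatorname{Im}E$. By the second inclusion, $A^kw'$ is within $O(\eta)$ of $\mathcal V_k$, so $w'$ is within $O(\eta)$ of $\mathcal K_k$. Hence $\operatorname{vol}\mathcal W_k=\Theta(\sigma^{p-d_k}\eta^{n-p+d_k})$, while $\operatorname{vol}\mathcal W=\Theta(\sigma^p\eta^{n-p})$. ∎

*Proof of Proposition 1.* The map $P$ is a strict shadow. So the points $Px_t^i$ with $i\le j$ and $t<H$ form a set $Y$ with $|Y|\le Hj$. Let $\varphi=\operatorname{dist}(\cdot,P\mathcal S^0)$ and $I=\varphi(Y)+[-\alpha,\alpha]$, a set of measure at most $2Hj\alpha$. Let $\rho_i$ be the supremum of $0$ and of $\varphi(Px_t^{i'})$ over $1\le i'\le i$ and $t\ge H$.

Take $p=Px_t^i$ with $t\ge H$. The terminal shadows of the plan at time $t-H$ form a translate of $PA^{H-1}\mathcal W$ containing $p$. This convex set has diameter $2\ell$, so it contains a segment from $p$ of length at least $\ell$. Each point of the segment either has $\varphi\le\rho_{i-1}+\alpha$ or is within $\alpha$ of $Y$.

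Points of the second kind occupy length at most $2Hj\alpha<\ell$, so a point of the first kind exists. By the intermediate value theorem, $(\rho_{i-1}+\alpha,\varphi(p))\subseteq I$. The intervals $(\rho_{i-1}+\alpha,\rho_i)$, possibly empty, are therefore disjoint subsets of $I$. Summing their lengths gives $\rho_j\le j\alpha+2Hj\alpha$. ∎

### A.4 Details of the Examples

**Box Noise:** The first $n-H+1$ coordinates form a shadow, and each $Y_t$ is a cube of side at most $2(H-1)\sigma$. From $x^*$, every coordinate of $x_n$ is at least $3/2$, so the shadow of $x_n$ avoids that of $\mathcal G$.

Coordinate $n-i+1$ of $x_n$ is the sum of the first coordinate of $x_{n-i}$, the input $u_{n-i}$, and one entry of each of $w_{n-i},\dots,w_{n-1}$. Different values of $i$ use different entries. For each $i\ge H$, set these $i$ entries to $s_i/i$, where $s_i$ ranges over $\lceil i/(H-1)\rceil$ equally spaced points from $-i\sigma$ to $i\sigma$. Their spacing exceeds $2(H-1)\sigma$. Set all other entries to zero.

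For two different choices, take the largest $i$ at which they differ. The trajectories agree through $x_{n-i}$ and $u_{n-i}$, so coordinate $n-i+1$ of $x_n$ differs by more than $2(H-1)\sigma$. No $Y_t$ contains both shadows, and the count follows as in Theorem 2.

**Detour:** Use (6.1) with $\nu=H$, $z_t\in\mathbb R^2$ and $z_{t+1}=z_{t-H+1}+u_t+w_t$. This describes $H$ planar points that move in turn. Take $\mathcal U=2\mathbb B$, $\mathcal W=\sigma\mathbb B$ with $0<\sigma\le1/4$, $\mathcal G=(\tfrac14\mathbb B)^H$, and no state constraints. In $x_0$ all points are at $(4,0)$. On each turn, the demonstration aims the moving point at the next lattice point of the path
$$(4,0)\to(4,L)\to(0,L)\to(0,0),$$
and then keeps aiming at the origin.

By Corollary 1, every later iteration from $x_0$ keeps all points within $1/4$ of these lattice points. A turn moves a point by at most $9/4$, while the two columns are $7/2$ apart. Each point must therefore reach height at least $L-1/4$ and come back, which takes at least $(2L-3/4)/(9/4)\ge L/2$ turns. So the cost is at least $HL/2$. Following the straight lattice path costs at most $4H$.

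**Coasting:** Let $k=H+1$ and $J=(k^2-H,\,k^2-H+1]$. Define $h(z,y)=(z,y)$ if $z\in J$, and $h(z,y)=(0,0)$ otherwise. Since $k^2-H+1\ge(k-1)^2+2$, the function $b$ vanishes on $(k^2-H+1,\,k^2]$. So $y$ is constant during the $H-1$ steps before $z$ enters $J$, and $h$ is a strict shadow. As $h(\mathcal G)$ is one point, Lemma 1(b) shows that every $h(\mathcal S^j)$ is finite.

An iteration starting with $z>k^2$ has $z_t\in(k^2,k^2+1]$ at some time $t$, and there $b>0$. Varying $w_t$ then gives infinitely many values of $h(x_{t+H})$. This contradicts Lemma 1(a), so no such state lies in any $\mathcal F^j$.
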